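# Statistical and Computational Limits of Inference in High Dimensional Gaussian Graphical Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian graphical regression, the precision matrix of $p$ responses is an affine function of $q$ covariates. Meng, Zhang and Li obtained root-$n$ confidence intervals for its coefficients when the maximum degree $d$ is bounded and the number $s$ of nonzero coefficients is well below $\sqrt n$. We study what is possible when both restrictions are lifted. We take $p,q\ge n^2$ polynomial in $n$, bounded covariates satisfying second and fourth moment conditions, and a precision matrix that is well conditioned over the whole box of covariate values. Up to logarithms, a polynomial-time debiased estimator of one coefficient has error $n^{-1/2}+\min\{s/n,\ d/\sqrt n\}$. Under the planted clique conjecture, no polynomial-time estimator improves the exponent when $s$ and $d\le\sqrt n$ are powers of $n$. The statistical limit is different: for $d\le n^{2/5}/\log n$, the minimax error is $n^{-1/2}+\min\{s/n,\ d^{3/4}/\sqrt n\}$ up to logarithms. Inference on a single coefficient therefore has a statistical–computational gap, with matching exponents on both sides. For bounded degree, root-$n$ accuracy is possible if and only if $s=O(\sqrt n/\log n)$.

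*Keywords:* graphical model with covariates, debiased inference, minimax lower bound, planted clique, statistical–computational gap.

## 1 Introduction

Gaussian graphical regression describes how a conditional independence graph changes with subject-level covariates, for example how genetic variants alter gene co-expression. Zhang and Li (2023) introduced the high dimensional version of the model and studied estimation. Meng, Zhang and Li (2024) developed inference through a segmentally debiased estimator, called SAGE. Its error is a Gaussian term plus a remainder of order $s\log(pq)/n$. Their theorem assumes bounded degree and $s\log(pq)=o(\sqrt n/\log n)$. We ask how far the remainder and these two conditions can be improved.

For related models, remainders of this form cannot be avoided. Cai and Guo (2017) showed that the shortest confidence interval for a sparse regression coefficient has length of order $n^{-1/2}+s\log p/n$ when the design covariance is unknown; see also Javanmard and Montanari (2018). Ren et al. (2015) obtained the rate $n^{-1/2}+d\log p/n$ for an entry of a precision matrix of degree $d$. In both problems a polynomial-time estimator is minimax optimal.

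These results do not settle the question for graphical regression. The design consists of products of responses and covariates, so an adversary cannot choose its covariance separately from the coefficients. A hard instance must also have a precision matrix that is affine in the covariates, constant on the diagonal, and positive definite for every subject. The last requirement limits the total size of the covariate effects, and it changes the answer.

Our results are as follows, under the assumptions of Section 3. First, positive definiteness caps the remainder of a debiased estimator at $d\sqrt{\log n/n}$, however large $s$ is. Second, if planted clique is hard, the resulting rate has the best exponent available in polynomial time. The reduction turns a random graph into a sample that obeys all the constraints above, with binary covariates. Third, for $d\le n^{2/5}/\log n$ and $p,q\ge n^2$, the statistical cap is $d^{3/4}/\sqrt n$ up to logarithms. We attain it by exhaustive search and prove a matching unconditional lower bound.

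The closest computational result that we know is due to Xie and Huang (2026). They give low-degree evidence, and a reduction from sparse canonical correlation analysis, for barriers to testing linear functionals in sparse regression. Their gap concerns loadings with many coordinates; for a single coordinate their polynomial-time test is statistically optimal. Reductions from planted clique to statistical problems were developed by Berthet and Rigollet (2013), Ma and Wu (2015) and Gao, Ma and Zhou (2017), among others. We borrow the Gaussianization step of Ma and Wu and the Gaussian cloning of Brennan, Bresler and Huleihel (2018). The new step is Proposition 2, which makes the output conditionally Gaussian with an affine precision matrix, up to a negligible error.

Section 2 describes the model and the hardness conjecture. Section 3 treats polynomial-time inference, Section 4 treats the minimax rate, and Section 5 concludes. Proofs are in the supplement.

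## 2 The Preamble

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_0$ for the number of nonzero entries. Fix $\kappa\ge24$, $K\ge2$ and $\alpha\in(0,1/4)$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on these three numbers. Throughout, $n$ is sufficiently large and
$$n\le p,q\le n^K,\qquad d,s\ge2,\qquad L=\log n,\qquad \lambda=\sqrt{L/n}.$$
We allow $s=\infty$. All $O_P$ bounds are uniform over the model class.

### 2.1 Gaussian graphical regression

We observe $n$ independent copies of $(u,Z)\in\mathbb R^q\times\mathbb R^p$, where
$$Z\mid u\sim N\big(0,\Omega(u)^{-1}\big),\qquad \Omega(u)=\sum_{h=0}^q u_hB_h,\qquad u_0=1. \tag{1}$$
The matrices $B_h$ are symmetric. As in Meng, Zhang and Li (2024), the conditional mean is known and has been removed, and the diagonal entries $\Omega(u)_{jj}=\sigma^{jj}$ do not depend on $u$. Two nodes are adjacent if some $B_h$ has a nonzero entry between them.

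The target is $\theta=(B_{h_*})_{12}$. It is a population-level edge when $h_*=0$ and a covariate effect when $h_*=1$. Every result covers both cases.

Put $\tilde u=(u_0,\dots,u_q)$ and $W=\tilde u\otimes Z$, so that $W[h,k]=u_hZ_k$. For a vector $b$ indexed in the same way, let $b(u)_k=\sum_hu_hb[h,k]$. Define $\omega_j[h,k]=(B_h)_{jk}$ and $G=\mathbb EWW^\top$. Then $\omega_j(u)=\Omega(u)e_j$. If $\mathbb Eu=0$, conditioning on $u$ gives
$$G\omega_j=e_{0j}, \tag{2}$$
where $e_{0j}$ is the basis vector at $[0,j]$.

### 2.2 Planted clique

We use the usual idealized model of computation, with exact real arithmetic, elementary functions, and uniform and Gaussian sampling.

**Planted clique conjecture.** Fix $\epsilon\in(0,1/2)$. No randomized polynomial-time test distinguishes the random graph $G(n,1/2)$ from the same graph with a uniformly planted clique of size $\lceil n^{1/2-\epsilon}\rceil$, with the two error probabilities summing to at most $1/2$ for all large $n$.

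## 3 Debiased Inference and Its Optimality in Polynomial Time

We split the sample into at most four equal parts. In the upper bounds we write $n$ for the size of each part, which affects only constants. On the first part, form the empirical version $\hat G$ of $G$. Following (2) and Cai, Liu and Luo (2011), compute
$$\hat b_j\in\arg\min\big\{\|b\|_1:\ \|\hat Gb-e_{0j}\|_\infty\le C_1\lambda\big\},\qquad j=1,2. \tag{3}$$
On the last part, compute weights
$$\gamma\in\arg\min\Big\{\sum_i\gamma_i^2:\ \Big\|\frac1n\sum_i\gamma_i\tilde u^{(i)}-e_{h_*}\Big\|_\infty\le C_1\lambda\Big\}, \tag{4}$$
and define
$$T(b_1,b_2)=b_1[h_*,2]+\frac1n\sum_i\gamma_i\Big\{b_2(u^{(i)})_1-(b_1^\top W_i)(b_2^\top W_i)\Big\}. \tag{5}$$
Here $C_1$ is a large constant, and an infeasible program returns zero. The weights follow Javanmard and Montanari (2014) and Athey, Imbens and Wager (2018). Formula (5) is a weighted form of the precision matrix correction of Janková and van de Geer (2015).

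**Assumption 1.** The covariates satisfy $\mathbb Eu=0$ and $|u_h|\le1$. For all $x\in\mathbb R^q$, $\mathbb E(x^\top u)^2\ge\|x\|^2/\kappa$ and $\mathbb E(x^\top u)^4\le\kappa\|x\|^4$.

**Assumption 2.** The eigenvalues of $\Omega(u)$ lie in $[1/\kappa,\kappa]$ for every $u$ in the smallest product of intervals containing the support of the covariates.

**Assumption 3.** The graph has maximum degree at most $d$. The matrices $B_0,\dots,B_q$ have at most $s$ nonzero off-diagonal entries in total.

Our $s$ is the $s_e$ of Meng, Zhang and Li (2024), and we impose no separate group sparsity. Assumptions 1 and 2 add a fourth moment bound and the box condition to their first two assumptions. These additions restrict our upper bounds and strengthen our lower bounds. When the support is a product set, as when all genotype combinations can occur, Assumption 2 only says that the conditional covariance is almost surely well conditioned.

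Let $\mathcal P(d,s)$ be the set of joint laws satisfying (1) and Assumptions 1–3. The covariate law is unknown. An estimator has *accuracy* $t$ if
$$\sup_{\mathbb P\in\mathcal P(d,s)}\mathbb P(|\hat\theta-\theta|>t)\le\alpha,$$
that is, if $\hat\theta\pm t$ is a uniformly valid confidence interval.

**Theorem 1.** Let $\psi_{\rm p}=\min\{sL/n,\ d\sqrt{L/n}\}$. The polynomial-time estimator $T(\hat b_1,\hat b_2)$, truncated to $[-\kappa^2,\kappa^2]$, has accuracy $C(n^{-1/2}+\psi_{\rm p})$.

**Theorem 2.** Assume the planted clique conjecture. Fix $0<a\le1/2$. Let $p,q,d,s$ be polynomial-time computable functions of $n$ with $d\ge n^a$ and $s\ge n^{a+1/2}$. For every $\epsilon>0$, no randomized polynomial-time estimator has accuracy $n^{a-1/2-\epsilon}$ for all large $n$.

Thus the exponent of the SAGE remainder cannot be improved efficiently until $s$ reaches $d\sqrt n$. Beyond that point, the exponent in Theorem 1 cannot be improved. In particular, with $s=\infty$, polynomial-time inference with polynomially small error requires $n\ge d^{2-o(1)}$. Without covariates, $n$ slightly larger than $d$ suffices, by the rate of Ren et al. (2015).

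Both of our lower bounds use the following *star model*. Let $V\in\mathbb R^{P\times Q}$, with $P+2\le p$ and $2Q+1\le q$, and let $r\ge0$. Draw $w\in\{\pm1\}^Q$ with density $f$ relative to the uniform law, and put $\xi(w)=\|Vw\|^2-r$. Draw
$$X\mid w\sim N\big(0,(1-\xi(w))^{-1}\big),\qquad Y\mid X,w\sim N(XVw,I_P), \tag{6}$$
and an independent $X'\sim N(0,1)$. Set $Z=\big((X+X')/\sqrt2,\ (X-X')/\sqrt2,\ Y\big)$.

For $h_*=0$, take $u=w$. For $h_*=1$, draw an independent sign $u_1$, multiply $Z_2$ by it, and take $u=(u_1,w,u_1w)$. Fill the remaining coordinates of $Z$ with independent standard normals, and those of $u$ with independent signs.

**Proposition 1.** Suppose that $f$ is even with values in $[1/2,2]$, that $r\le1/8$, and that $\max_w\|Vw\|\le1/8$. Suppose also that $V$ has at most $d-1$ nonzero rows and $2+4\|V\|_0\le s$. Then the star model belongs to $\mathcal P(d,s)$, and $\theta=r/2$.

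Known techniques convert a planted clique into a noisy copy of a sparse matrix $V$, from which $Y$ can be generated. The difficulty is $X$. Its variance depends on $\xi(w)$, which the reduction cannot compute. Drawing $X$ independently of $w$ would put the quadratic term $\|Vw\|^2$ on the diagonal of the precision matrix, outside model (1). We instead draw $X$ first and generate the covariates from it.

**Proposition 2.** Let $V$ have at most $d_0\ge1$ nonzero rows, and put $r=\|V\|_F^2$ and $\nu=\sqrt{d_0}\,\|V\|^2$. Suppose that $\nu$ and $\max_w\|Vw\|^2$ are at most $c/L^2$, for a small absolute constant $c$. For independent standard Gaussian $X\in\mathbb R$, $g\in\mathbb R^P$ and $\tilde g\in\mathbb R^Q$, put
$$w=\operatorname{sign}\big(\sqrt{\pi/2}\;XV^\top g+\tilde g\big). \tag{7}$$
The squared Hellinger distance between this law of $(w,X)$ and its law in the star model with $f\propto(1-\xi)^{-1/2}$ is at most $C(\nu^4+e^{-L^2/4})$.

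The standard deviation of $\xi$ is $O(\nu)$, so ignoring $\xi$ would give a bound of order $\nu^2$. The improvement to $\nu^4$ is what lets the reduction reach the rate of Theorem 1 for all $a\le1/2$.

## 4 The Minimax Rate

Let $\mathcal R(d,s)$ be the infimum of the accuracies of all estimators, with no limit on computation. Define
$$\tau^2=\frac{L+\sqrt{dL}}{n},\qquad \psi=\sqrt d\,\tau\ \asymp\ \frac{d^{1/2}L^{1/2}+d^{3/4}L^{1/4}}{\sqrt n}.$$

**Theorem 3.** If $p,q\ge n^2$ and $d\le n^{2/5}/L$, then
$$\frac1{\sqrt n}+\min\Big\{\frac{s\max(1,L/d)}{n},\ \psi\Big\}\ \lesssim\ \mathcal R(d,s)\ \lesssim\ \frac1{\sqrt n}+\min\Big\{\frac{sL}{n},\ \psi\Big\}.$$
The lower bound holds for a fixed, known covariate law. It also bounds the expected length, at $\Omega\equiv I$ and that covariate law, of every uniformly valid confidence interval of level $1-\alpha$. In the wider range $d\le\sqrt n/L$, we have $\mathcal R(d,\infty)\lesssim\psi+d^2L^{3/2}/n$.

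The two sides of the display agree up to constants when $s=\infty$ or $d$ is bounded, and always agree up to a factor $L$.

The exponent $3/4$ has a simple explanation. Positive definiteness bounds the sum of the norms $\|B_he_j\|$ by $C\sqrt d$. A covariate can be detected once its norm exceeds $\tau$, although estimating its $d$ coefficients costs $\sqrt{d/n}$. The undetected covariates thus have total squared norm at most $C\sqrt d\,\tau$. Our estimator selects the others by exhaustive search. It fits them by averaged stochastic gradient descent (Polyak and Juditsky, 1992; Bach and Moulines, 2013), whose bias is exponentially small, and uses independent fits for the two nodes. This last device is the double cross-fitting of Newey and Robins (2018).

**Corollary 1.** Let $p,q\ge n^2$.

(i) For fixed $d$, $\mathcal R(d,s)\asymp n^{-1/2}+\min\{sL/n,\sqrt{L/n}\}$, with constants depending on $d$, and Theorem 1 attains this rate. Root-$n$ accuracy is possible if and only if $s=O(\sqrt n/L)$.

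(ii) Let $d$ and $s$ be fixed positive rational powers of $n$, rounded up, where the exponent of $d$ is below $2/5$. The optimal exponents of $n$ are those of the following rates. The last column assumes the planted clique conjecture.

| Sparsity | All estimators | Polynomial time |
|---|---|---|
| $s\le\sqrt n$ | $1/\sqrt n$ | $1/\sqrt n$ |
| $\sqrt n\le s\le d^{3/4}\sqrt n$ | $s/n$ | $s/n$ |
| $d^{3/4}\sqrt n\le s\le d\sqrt n$ | $d^{3/4}/\sqrt n$ | $s/n$ |
| $s\ge d\sqrt n$ | $d^{3/4}/\sqrt n$ | $d/\sqrt n$ |

Both parts follow by substitution in Theorems 1–3. By (i), the sparsity condition of Meng, Zhang and Li can be relaxed by a factor of order $\log n$, and no further, if root-$n$ intervals are required.

## 5 Conclusions and Discussions

Under Assumptions 1–3, the error of inference in Gaussian graphical regression eventually stops growing with the number of covariate effects. In the range of Corollary 1(ii), it stops at $d^{3/4}/\sqrt n$ for unrestricted procedures and, if planted clique is hard, at $d/\sqrt n$ for efficient ones. Our lower bounds allow the estimator to use all nodes together. Joint debiasing may therefore improve constants, but it cannot improve these exponents.

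Several questions remain. We have not determined the minimax rate when $d$ is between $n^{2/5}$ and $n^{1/2}$, although Theorems 2 and 3 give a polynomial gap for $s=\infty$ and every fixed exponent in that interval below $1/2$. The covariate law in Theorem 2 depends on the hidden matrix, and hardness for a known law is open. Finally, our intervals are conservative and use bounds on $d$, $s$ and $\kappa$; we do not claim a normal limit.

## Supplement

### S1 Preliminary lemmas

We use two results from the literature.

**(F1)** (Oliveira, 2013, Theorem 3.1.) Let $x_1,\dots,x_n\in\mathbb R^k$ be i.i.d., with $\{\mathbb E(v^\top x_1)^4\}^{1/2}\le\mathsf h\,\mathbb E(v^\top x_1)^2$ for all $v$. With probability at least $1-\delta$, for all $v$,
$$\frac1n\sum_i(v^\top x_i)^2\ge\Big(1-C\mathsf h\sqrt{\frac{k+2\log(2/\delta)}n}\Big)\mathbb E(v^\top x_1)^2.$$

**(F2)** (Tropp, 2015, Theorem 5.1.) For independent positive semidefinite $k\times k$ matrices $A_i$,
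$$\mathbb E\Big\|\sum_iA_i\Big\|\le2\Big\|\sum_i\mathbb EA_i\Big\|+C\log(2k)\,\mathbb E\max_i\|A_i\|.$$

We also use standard Bernstein, chi-square and Gaussian concentration bounds. For a polynomial of degree two in uniform signs, Bonami's inequality bounds the $L^4$ norm by three times the $L^2$ norm.

**Lemma 1.** For all $j,k$, we have $\sum_h|\omega_j[h,k]|\lesssim1$, $\sum_h\|B_he_j\|\lesssim\sqrt d$ and $\|\omega_j\|_1\lesssim d$. Also $|\theta|\le\kappa^2$.

*Proof.* A centered variable in $[-y,y']$ has variance at most $yy'$. By Assumption 1, the box in Assumption 2 therefore contains $[-1/\kappa,1/\kappa]^q$. On this cube $\|\Omega(u)-B_0\|\le\kappa$. Choosing the signs of $u$ gives
$$\sum_{h\ge1}|x^\top B_he_j|\le\kappa^2\|x\|\quad\text{for all }x.$$
With $\|B_0\|\le\kappa$, the choice $x=e_k$ gives the first and last claims. Averaging over a standard Gaussian $x$ supported on the neighbors of $j$ gives the second; this averaging is familiar from the matrix cube problem (Ben-Tal and Nemirovski, 2002). The third follows because $B_he_j$ has at most $d+1$ nonzero entries. ∎

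**Lemma 2.** For every $b$,
$$b^\top Gb\asymp\|b\|^2,\qquad \mathbb E\|b(u)\|^4+\mathbb E(b^\top W)^4\lesssim\|b\|^4.$$
Fix at most $e^{cn}$ subspaces, each of dimension at most $cn$. With probability tending to one, $b^\top\hat Gb\gtrsim\|b\|^2$ on their union.

*Proof.* Assumption 1 and Minkowski's inequality give $\mathbb E\|b(u)\|^2\asymp\|b\|^2$ and $\mathbb E\|b(u)\|^4\lesssim\|b\|^4$. Given $u$, the variable $b^\top W$ is centered Gaussian with variance of order $\|b(u)\|^2$. This proves the display. The last claim follows from (F1) and a union bound. ∎

**Lemma 3.** There is an event $\mathcal E$, determined by the covariates of the last subsample and of probability at least $1-\alpha/2$, on which (4) is feasible and $n^{-1}\sum_i\gamma_i^2=O_P(1)$. For fixed $b_j=\omega_j+\Delta_j$, on $\mathcal E$,
$$|T(b_1,b_2)-\theta|\le C_1\lambda\sum_h|\Delta_1[h,2]|+O_P\big(n^{-1/2}+\|\Delta_1\|^2+\|\Delta_2\|^2\big).$$

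*Proof.* The weights $\gamma_i^0=e_{h_*}^\top(\mathbb E\tilde u\tilde u^\top)^{-1}\tilde u^{(i)}$ satisfy $\mathbb E\gamma_i^0\tilde u^{(i)}=e_{h_*}$ and $\mathbb E(\gamma_i^0)^2\le\kappa$. Since $|u_h|\le1$, symmetrization and the maximal inequality for Rademacher sums bound the expected norm in (4), at $\gamma^0$, by $C\lambda$. Let $\mathcal E$ be the event that $\gamma^0$ is feasible. Markov's inequality gives the first claim.

Because $\omega_j(u)=\Omega(u)e_j$, the braces in (5) have conditional mean
$$-\Delta_1(u)_2-\Delta_1(u)^\top\Omega(u)^{-1}\Delta_2(u).$$
The linear term combines with $b_1[h_*,2]-\theta=\Delta_1[h_*,2]$. By (4), the result is at most $C_1\lambda\sum_h|\Delta_1[h,2]|$ in absolute value.

Put $J_i=\|\Delta_1(u^{(i)})\|^2+\|\Delta_2(u^{(i)})\|^2$ and $J=\|\Delta_1\|^2+\|\Delta_2\|^2$. Lemma 2 gives
$$\max_iJ_i^2\le\sum_iJ_i^2=O_P(nJ^2). \tag{8}$$
By Cauchy–Schwarz, the quadratic term contributes $O_P(J)$. Given the covariates, the variance of $T$ is at most $Cn^{-2}\sum_i\gamma_i^2(1+J_i^2)=O_P(n^{-1}+J^2)$. ∎

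### S2 Proof of Theorem 1

The variables $u_hZ_k\,\omega_j^\top W$ and $Z_k^2$ have bounded sub-exponential norms. By (2) and Bernstein's inequality, with probability tending to one, $\omega_j$ is feasible in (3) and the diagonal of $\hat G$ is bounded. By Lemma 2, we may also assume $y^\top\hat Gy\gtrsim\|y\|^2$ for all $k$-sparse $y$, where $k=\lfloor cn/L\rfloor$.

We extend this bound by Maurey's sampling argument, as in Oliveira (2013). Given $b\ne0$, let $y$ be the average of $k$ independent vectors, each equal to $\|b\|_1\operatorname{sign}(b_l)e_l$ with probability $|b_l|/\|b\|_1$. Then $\mathbb E\|y\|^2\ge\|b\|^2$ and $\mathbb Ey^\top\hat Gy\le b^\top\hat Gb+C\|b\|_1^2/k$. Hence
$$\|b\|^2\lesssim b^\top\hat Gb+\lambda^2\|b\|_1^2.$$

Let $\Delta=\hat b_j-\omega_j$ and $x=\lambda\|\Delta\|_1$. Since $\|\hat G\Delta\|_\infty\le2C_1\lambda$, we obtain $\|\Delta\|^2\lesssim x+x^2$. The inequality $\|\hat b_j\|_1\le\|\omega_j\|_1$ and Lemma 1 give both
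$$x\lesssim d\lambda\qquad\text{and}\qquad x^2\lesssim s\lambda^2\|\Delta\|^2\lesssim s\lambda^2(x+x^2).$$
If $\psi_{\rm p}$ is below a small constant, then $x+\|\Delta\|^2\lesssim\psi_{\rm p}$, and Lemma 3 applies conditionally on the first subsample. Otherwise truncation gives the claim. ∎

### S3 The computational lower bound

**Proof of Proposition 1.** For $h_*=1$, write $w'=u_1w$, and let $y$ be the coordinates of $z$ corresponding to $Y$. Expanding the density in (6) gives
$$z^\top\Omega(u)z=\|z\|^2+\frac r2\big(z_1^2+z_2^2+2u_1z_1z_2\big)-\sqrt2\,\big(z_1y^\top Vw+z_2y^\top Vw'\big).$$
For $h_*=0$, replace $u_1$ by $1$ and $w'$ by $w$. This expression is affine in the covariates, has constant diagonal, and gives $\theta=r/2$. On the whole cube, $\|\Omega(u)-I\|\le r+1/8\le1/4$. The degree and sparsity bounds can be read from the formula.

The covariates have mean zero because $f$ is even. When $f=1$ they are orthonormal, and conditioning on $u_1$ gives $\mathbb E(x^\top u)^4\le12\|x\|^4$. A density in $[1/2,2]$ changes these moments by at most a factor of two. ∎

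**Proof of Proposition 2.** Write $V_h$ for the columns of $V$ and $\rho=\|V\|^2\le\nu$. Under the uniform law,
$$\xi=2\sum_{h<h'}\langle V_h,V_{h'}\rangle w_hw_{h'},\qquad \mathbb E\xi=0,\qquad \mathbb E\xi^2\le2\|V^\top V\|_F^2\le2\nu^2. \tag{9}$$
Take densities relative to the product of the uniform law and $N(0,1)$. The star model has density
$$F_*(w,x)=e^{x^2\xi/2}\big/\,\mathbb E(1-\xi)^{-1/2}.$$
The denominator is $1+O(\nu^2)$, and $|\xi|\le c/L^2$. For $|x|\le L$, we therefore have $F_*\ge1/2$. Taylor's theorem and Bonami's inequality give
$$\|F_*(\cdot,x)-1-x^2\xi/2\|_{L^2}\lesssim(1+x^4)\nu^2. \tag{10}$$

We prove the same expansion for the density $F$ generated by (7). Let $\chi(t)=2\Phi(\sqrt{\pi/2}\,t)-1$. This function is odd, with derivative $\chi'(t)=e^{-\pi t^2/4}$. With $\chi_h=\chi(xV_h^\top g)$,
$$F(w,x)=\mathbb E_g\prod_h(1+w_h\chi_h)=\sum_{U\subseteq[Q]}\Big(\mathbb E_g\prod_{h\in U}\chi_h\Big)\prod_{h\in U}w_h.$$
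Terms of odd degree vanish by the symmetry of $g$.

*Degree two.* For a centered Gaussian pair $(A,B)$, Gaussian interpolation gives
$$\mathbb E\chi(A)\chi(B)=\operatorname{Cov}(A,B)\int_0^1\mathbb E\chi'(A_t)\chi'(B_t)\,dt,$$
where $(A_t,B_t)$ has the same marginals and $t$ times the covariance. Since $0\le1-\chi'(y)\le y^2$, the coefficient of $w_hw_{h'}$ is $x^2\langle V_h,V_{h'}\rangle$ times a factor in $[1-2x^2\rho,1]$. By (9), the degree two part differs from $x^2\xi/2$ by at most $Cx^4\nu^2$ in $L^2$.

*Even degree $j\ge4$.* Let $\bar\chi_h$ be defined from an independent copy $\bar g$, and put $I=\sum_h\chi_h\bar\chi_h$. Then
$$\sum_{|U|=j}\Big(\mathbb E\prod_{h\in U}\chi_h\Big)^2\le\frac1{j!}\sum_{h_1,\dots,h_j}\big(\mathbb E\chi_{h_1}\cdots\chi_{h_j}\big)^2=\frac{\mathbb EI^j}{j!}.$$
Given $\bar g$, the variable $I$ is an odd function of $g$ with Lipschitz constant at most $x^2\rho\|\bar g_N\|$, where $N$ indexes the nonzero rows of $V$. Gaussian concentration gives $(\mathbb EI^j)^{1/j}\le Cjx^2\nu$. The squared $L^2$ norm of all these terms is thus at most $\sum_{j\ge4}(Cx^2\nu)^j\lesssim x^8\nu^4$.

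Hence (10) holds for $F$ too. Integrating $(F-F_*)^2/F_*$ over $|x|\le L$ gives $O(\nu^4)$. Each law gives mass $O(e^{-L^2/4})$ to $|x|>L$. ∎

**Proof of Theorem 2.** By decreasing $a$ slightly, we may assume it is rational. It suffices to rule out accuracy $n^{a-1/2-5\epsilon}$ for every small rational $\epsilon\in(0,a/2)$.

Take an instance of planted clique on $n$ vertices, with clique size $\lceil n^{1/2-\epsilon}\rceil$. Keep the adjacency block between the first $P=\lfloor n^{a+1/2}/3\rfloor$ and the last $Q=\lfloor n/3\rfloor$ vertices. Its entries are independent fair bits outside an all-ones block $N\times H$. Under the null hypothesis this block is empty. Under the alternative,
$$|N|=(1+o_P(1))\,n^{a-\epsilon}/3,\qquad |H|=(1+o_P(1))\,n^{1/2-\epsilon}/3.$$

*Step 1: a noisy matrix.* Put $\mu=n^{-\epsilon/2}$ and $\sigma=n^{-1/2-\epsilon/2}$, and let $\varphi$ be the standard normal density. Replace each one by a draw from the density proportional to $\varphi(x-\mu)$ on $[-L,L]$. Replace each zero by a draw from the density proportional to $2\varphi(x)-\varphi(x-\mu)$ on $[-L,L]$. Since $\mu L\to0$, both functions equal $(1+o(1))\varphi$ on this interval, so rejection sampling is efficient. A fair bit becomes $N(0,1)$ and a planted bit becomes $N(\mu,1)$, each up to total variation $e^{-cL^2}$.

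Multiply the entries by $\sigma$ and by independent signs. Up to total variation $o(1)$, the result is $M=V+\sigma\Xi$. Here $\Xi$ is a standard Gaussian matrix independent of $V$. The matrix $V$ has independent entries $\pm n^{-1/2-\epsilon}$ on $N\times H$ and zeros elsewhere.

Under the alternative, (F2) gives $\|V\|^2=O_P(Ln^{-1/2-3\epsilon})$. With probability tending to one, therefore,
$$\|V\|^2\le n^{-1/2-2\epsilon},\quad \max_w\|Vw\|^2\le|H|\,\|V\|^2\le n^{-3\epsilon},\quad r=\|V\|_F^2\ge\tfrac1{10}n^{a-1/2-4\epsilon},$$
and
$$\nu^4=|N|^2\|V\|^8\le n^{-1-8\epsilon}. \tag{11}$$
With probability tending to one we also have $|N|+1\le d$ and $2+4|N||H|\le s$. Condition on such a $V$, or on $V=0$ under the null.

*Step 2: noisy products.* Draw a new Gaussian matrix $\Xi'$, and put $M_\pm=M\pm\sigma\Xi'$. Given $V$, these are independent, each with mean $V$ and independent entries of variance $2\sigma^2$.

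Suppose a matrix $A$ is independent of $M_-$ and $2\sigma^2\|A\|^2<1$. Compute $M_-A$, and add independent Gaussian rows with covariance $I-2\sigma^2A^\top A$. Given $A$, the result has the law of $VA$ plus a standard Gaussian matrix. In the same way, $M_+^\top$ produces $V^\top A$ plus a standard Gaussian matrix.

*Step 3: the sample.* Draw independent standard Gaussian $X_i$ and $g_i$ for $i\le n$. Apply Step 2 with $M_+^\top$ to the matrix with columns $\sqrt{\pi/2}\,X_ig_i$, and take signs. This gives i.i.d. pairs $(w_i,X_i)$ as in (7). Then apply Step 2 with $M_-$ to the matrix with columns $X_iw_i$. This gives $Y_i$ with the conditional law in (6).

By Proposition 2 and (11), $n$ independent pairs from (7) are within total variation $o(1)$ of $n$ pairs from the star model. Under that model $\|\mathbb Eww^\top\|\le2$. Together with (F2) and $\max_iX_i^2=O_P(L)$, this shows that both matrices used above have squared norm $O_P(nL^2)$. Since $\sigma^2nL^2\to0$, the norm conditions in Step 2 fail with probability $o(1)$. In that case the algorithm stops and answers arbitrarily.

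Complete the observations as in the definition of the star model, which needs no knowledge of $V$. By Proposition 1, the output is within total variation $o(1)$ of an i.i.d. sample from a member of $\mathcal P(d,s)$. Its target is $0$ under the null and at least $n^{a-1/2-4\epsilon}/20$ under the alternative.

Given an estimator with the stated accuracy, reject when $\hat\theta>n^{a-1/2-5\epsilon}$. The two errors sum to at most $2\alpha+o(1)<1/2$, contradicting the conjecture. ∎

### S4 Upper bounds in Theorem 3

Assume $d\le\sqrt n/L$, and put $\bar\psi=\psi+d^2L^{3/2}/n$. We construct an estimator of accuracy $C\bar\psi$. This suffices, because $\bar\psi\lesssim\psi$ when $d\le n^{2/5}/L$, and Theorem 1 supplies the bound involving $s$. Let
$$m=\min\big\{\lceil\sqrt d/\tau\rceil,\ \lfloor n/(dL^{3/2})\rfloor\big\}.$$
Then
$$d\le m\lesssim n^{5/8},\qquad md\le n/L^{3/2},\qquad m\tau^2\lesssim\psi\le1,\qquad d/m\lesssim\bar\psi. \tag{12}$$

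*Step 1: selection.* For $j=1,2$, put $\beta=e_{0j}-\omega_j/\sigma^{jj}$. Then $Z_j=\beta^\top W+\varepsilon$, where $\varepsilon\sim N(0,1/\sigma^{jj})$ is independent of $(u,Z_{-j})$.

Consider all rectangles $R=H\times N$ with $H\subseteq\{0,\dots,q\}$, $|H|=m$, $N\subseteq[p]\setminus\{j\}$ and $|N|=d$. There are at most $e^{CmL}$ of them. On the first subsample, let $\hat R_j$ minimize the residual sum of squares from regressing $Z_j$ on $W_R$.

Apply Lemma 2 to the subspaces spanned by $\beta$ and the coordinates in $R$. In particular, all these designs have rank $md$ with probability tending to one. Let $\Pi_R$ project onto the corresponding column space. Put $F=(\beta^\top W_i)_{i\le n}$ and $x_R=\|(I-\Pi_R)F\|$. The residual sum of squares is
$$x_R^2+2\varepsilon^\top(I-\Pi_R)F+\|\varepsilon\|^2-\|\Pi_R\varepsilon\|^2.$$
Condition on the design. Gaussian and chi-square bounds give, simultaneously for all $R$ and with probability tending to one,
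$$|\varepsilon^\top(I-\Pi_R)F|\lesssim\sqrt{mL}\,x_R,\qquad \big|\|\Pi_R\varepsilon\|^2-md/\sigma^{jj}\big|\lesssim m\sqrt{dL}+mL=nm\tau^2.$$
The common term $md/\sigma^{jj}$ cancels in comparisons, so $x_{\hat R_j}^2\lesssim\min_Rx_R^2+nm\tau^2$.

Choose $R$ to contain the neighbors of $j$ and the $m$ indices with the largest $\|B_he_j\|$. By Lemma 1, each remaining norm is at most $C\sqrt d/m$ and their sum is at most $C\sqrt d$. Thus $\|\beta_{R^c}\|^2\lesssim d/m$, and $x_R^2=O_P(nd/m)$. Lemma 2 and (12) now give
$$\|\beta_{\hat R_j^c}\|^2\lesssim x_{\hat R_j}^2/n=O_P(\bar\psi).$$

Let $S=H\times N$ be the smallest rectangle containing $\hat R_1$, $\hat R_2$, $[0,1]$ and $[0,2]$. It has $|H|\le2m+1$, $|N|\le2d+2$ and size $D\lesssim md$. Write $G_S$ for the corresponding principal submatrix of $G$, and extend vectors on $S$ by zeros. By (2), $b_j^*=G_S^{-1}e_{0j}$ is the $G$-orthogonal projection of $\omega_j$ onto the vectors supported on $S$. Therefore
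$$\|b_j^*-\omega_j\|^2=O_P(\bar\psi). \tag{13}$$

*Step 2: nearly unbiased fits.* Condition on $S$. On subsample $j+1$, start at $b^0=0$ and iterate
$$b^t=b^{t-1}+\ell\big(e_{0j}-W_{t,S}W_{t,S}^\top b^{t-1}\big),\qquad \ell=c_1/D.$$
Let $\tilde b_j$ be the average of $b^t$ over $n/2<t\le n$. We have
$$b^t-b_j^*=(I-\ell G_S)(b^{t-1}-b_j^*)+\ell M_t,\qquad M_t=(G_S-W_{t,S}W_{t,S}^\top)b^{t-1}.$$
The $M_t$ are martingale differences. By Lemma 2, their conditional covariance is at most $C\|b^{t-1}\|^2I_D$. Consequently,
$$\mathbb E\|b^t-b_j^*\|^2\le(1-c\ell+C\ell^2D)\,\mathbb E\|b^{t-1}-b_j^*\|^2+C\ell^2D\|b_j^*\|^2.$$
For small $c_1$, induction bounds the left side by $\|b_j^*\|^2\lesssim1$.

Put $\bar b_j=\mathbb E\tilde b_j$ and $\zeta_j=\tilde b_j-\bar b_j$. Taking expectations in the recursion gives $\|\bar b_j-b_j^*\|\lesssim e^{-cn/D}\le1/n$. Unrolling it gives $\zeta_j=\sum_tA_tM_t$, with deterministic matrices satisfying $\|A_t\|\lesssim n^{-1}\ell\sum_{i\ge0}(1-c\ell)^i\lesssim1/n$. Hence
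$$\operatorname{Cov}(\zeta_j)\preceq(C/n)I_D, \tag{14}$$
and $\zeta_1,\zeta_2$ are independent.

*Step 3: debiasing.* The estimator is $T(\tilde b_1,\tilde b_2)$. Work on the event $\mathcal E$ of Lemma 3, and put $\Delta_j=\bar b_j-\omega_j$. Splitting the sum at $H$ and using Lemma 1, (12) and (13),
$$\lambda\sum_h|\Delta_1[h,2]|\lesssim\lambda\big(\sqrt m\,\|\Delta_1\|+1\big)=O_P(\bar\psi).$$
Lemma 3 thus gives $T(\bar b_1,\bar b_2)-\theta=O_P(\bar\psi)$.

Let $\mathbf W$ be the $n\times D$ design on the last subsample, and put $\Gamma=\mathbf W^\top\operatorname{diag}(\gamma)\mathbf W/n$ and $\bar u=n^{-1}\sum_i\gamma_i\tilde u^{(i)}$. The difference $T(\tilde b_1,\tilde b_2)-T(\bar b_1,\bar b_2)$ equals
$$\zeta_1[h_*,2]+\sum_{h\in H}\bar u_h\zeta_2[h,1]-\zeta_1^\top\Gamma\bar b_2-\bar b_1^\top\Gamma\zeta_2-\zeta_1^\top\Gamma\zeta_2.$$
By (4), $\|\bar u_H\|^2\lesssim1+m\lambda^2\lesssim1$. By (14), the second moment of the difference, given the first and last subsamples, is at most
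$$\frac Cn\big(1+\|\Gamma\bar b_1\|^2+\|\Gamma\bar b_2\|^2\big)+\frac C{n^2}\|\Gamma\|_F^2. \tag{15}$$

Since $\mathbb E\max_i\|W_{i,S}\|^2\lesssim m(d+L)$, (F2) and (12) give $\|\mathbf W\|^2=O_P(n)$. Conditioning on the covariates and using (8), we obtain
$$\|\Gamma\bar b_j\|^2\le\frac{\|\mathbf W\|^2}{n^2}\sum_i\gamma_i^2(\bar b_j^\top W_i)^2=O_P(1+\sqrt n\,\bar\psi),$$
$$\|\Gamma\|_F^2\le\frac{\|\mathbf W\|^2}{n^2}\sum_i\gamma_i^2\|W_{i,S}\|^2=O_P(D).$$
As $\bar\psi\ge n^{-1/2}$ and $D\le n$, expression (15) is $O_P(\bar\psi^2)$. ∎

### S5 Lower bound in Theorem 3

Use the star model with $f=1$, $P=p-2$ and $Q=\lfloor(q-1)/2\rfloor$. Let $\mathbb P_0$ be the law of the sample when $V=0$ and $r=0$. The observations are a parameter-free randomization of $(w,X,Y)$, so it suffices to compare laws of these triples.

Suppose that a mixture of models with $\theta\ge t$ is within total variation $1/4$ of $\mathbb P_0$. Under $\mathbb P_0$, a valid interval then contains both $0$ and a point of $[t,\infty)$ with probability at least $3/4-2\alpha\ge1/4$. Its expected length is at least $t/4$, and $\mathcal R(d,s)\ge t/2$.

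Taking $V=0$ and $r=c/\sqrt n$ gives the term $n^{-1/2}$, by Pinsker's inequality. For the other term, put $x_0=\max(1,L/d)$. We may assume $sx_0/n\ge n^{-1/2}$, so that $s\ge\sqrt n/L$. We use the second moment method (Ingster and Suslina, 2003).

*Step 1: the prior.* For a small constant $c_0$, set
$$d_0=d-1,\quad m=\lceil\sqrt d/\tau\rceil,\quad \delta^2=\frac{c_0x_0}{n},\quad \pi_0=\min\Big\{1,\sqrt{\frac Ld},\frac s{20d_0m}\Big\}.$$
In this section $C$ does not depend on $c_0$. The bound on $d$ gives
$$m\le2\sqrt n\,(d/L)^{1/4},\qquad Lm\max(d,L)=o(n),\qquad n\tau^2\psi=o(1). \tag{16}$$

Choose a set $N$ of $d_0$ rows and a set $H$ of $m$ columns uniformly at random. On $N\times H$, let the entries of $V$ be independent, equal to $\pm\delta$ with probability $\pi_0/2$ each and zero otherwise. The other entries vanish. Put $r=\|V\|_F^2$.

Let $\mathcal G$ be the event on which $\|V\|_0$ is within a factor two of its mean and
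$$\max_h\|V_h\|^2\le\mu:=C\tau^2,\qquad \|V\|^2\le\rho:=Cc_0/m.$$
We have $\pi_0d_0m\to\infty$ and $\pi_0d\delta^2\le c_0\tau^2$. Binomial tail bounds give the requirements on $\|V\|_0$ and on the columns with probability tending to one. (For $d\le L$ the column bound is deterministic.) By (F2) and (16),
$$\mathbb E\|V\|^2\le2m\pi_0\delta^2+CLd\delta^2\le Cc_0/m.$$
Thus $\mathbb P(\mathcal G)\ge0.98$ for a suitable constant in $\rho$.

On $\mathcal G$, $r\le\max_w\|Vw\|^2\le m\rho\le1/64$ for small $c_0$, and $2+4\|V\|_0\le s$. Proposition 1 applies. Since $dx_0\min(1,\sqrt{L/d})\asymp n\tau^2$, it gives
$$\theta\ge\delta^2\pi_0d_0m/4\gtrsim\min\{sx_0/n,\ \psi\}.$$
We use the prior conditioned on $\mathcal G$.

*Step 2: two likelihood ratios.* Take $V,V'$ in $\mathcal G$, and put $k_N=|N\cap N'|$, $k_H=|H\cap H'|$ and $\eta=\langle Vw,V'w\rangle$. Given $w$, the null expectation of the product of their likelihood ratios is
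$$\Lambda=\Big\{\frac{\det\Omega\,\det\Omega'}{\det(\Omega+\Omega'-I)}\Big\}^{1/2}=\Big\{\frac{(1-\xi)(1-\xi')}{1-\xi-\xi'-2\eta}\Big\}^{1/2}.$$
All of $|\xi|,|\xi'|,|\eta|$ are at most $1/64$. Taylor expansion gives
$$\Lambda\le1+\eta+\eta(\xi+\xi')+\tfrac12\xi\xi'+C\big(\eta^2+|\xi|^3+|\xi'|^3\big).$$

We bound the expectations over $w$. First, $\mathbb E\eta=\langle V,V'\rangle$, whose absolute value is at most both $d\rho$ and $k_H\mu$. The matrix $V^\top V'$ has rank at most $k_N$ and norm at most $\rho$. Hence
$$\mathbb E\eta^2\le k_Hd\rho\mu+2k_N\rho^2.$$
Next,
$$\mathbb E\xi\xi'=2\sum_{h\ne l}\langle V_h,V_l\rangle\langle V'_h,V'_l\rangle,\qquad \mathbb E\eta\xi=2\sum_{h\ne l}\langle V_h,V_l\rangle\langle V'_h,V_l\rangle.$$
Only $h\in H\cap H'$ contributes. By Cauchy–Schwarz in $l$, each expression is at most $2k_H\rho\mu$ in absolute value, and so is $\mathbb E\eta\xi'$. Finally, (9) and Bonami's inequality give $\mathbb E|\xi|^3\le Cd^{3/2}\rho^3\le C\tau^3$.

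By (16), $nd\rho\mu+n\tau^3=o(1)$. Also $n\rho^2\le Cc_0^2n\tau^2/d\le Cc_0^2L$. Therefore
$$(\mathbb E_w\Lambda)^n\le\exp\big\{n\langle V,V'\rangle+k_H+Cc_0^2Lk_N+o(1)\big\}. \tag{17}$$

*Step 3: averaging.* The right side of (17) is positive, so we may remove the conditioning on $\mathcal G$ at a cost of $0.98^{-2}$. Given $N,H,N',H'$,
$$\mathbb Ee^{n\langle V,V'\rangle}=\big\{1+\pi_0^2(\cosh(c_0x_0)-1)\big\}^{k_Nk_H}\le e^{c_0Lk_H}.$$
Here we used $k_N\le d$, together with $\pi_0^2\le L/d$ when $d\ge L$ and $\cosh(c_0x_0)\le e^{c_0L/d}$ when $d<L$.

For small $c_0$, the chi-square divergence of the mixture from $\mathbb P_0$ thus satisfies
$$1+\chi^2\le\frac{1+o(1)}{0.98^2}\,\mathbb En^{k_H/2}\,\mathbb En^{k_N/2}\le\frac{1+o(1)}{0.98^2}\exp\Big\{\frac{m^2\sqrt n}{Q}+\frac{d^2\sqrt n}{P}\Big\}.$$
The second inequality compares the hypergeometric and binomial moment generating functions. The exponent tends to zero because $p,q\ge n^2$ and $m^2\le4n^{6/5}$. Hence the total variation distance is at most $\sqrt{\chi^2}/2<1/4$. ∎
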